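# A SHORT PROOF OF THE INFORMED-SUBSPACE LIMIT BY SMOOTHNESS AND PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a likelihood sees only a subspace of the parameters, diagonal Gaussian variational inference can misplace posterior variance. A recent theorem quantifies this by expanding the moments of the exact posterior, the mean-field optimum, and a structured Gaussian optimum, with remainders $O(n^{-1})$. We give a short, self-contained proof with the same hypotheses and rates. After rescaling, all three problems depend smoothly on $\varepsilon=n^{-1/2}$, and they still make sense when $\varepsilon$ is zero or negative. At zero the target is Gaussian, and changing the sign of $\varepsilon$ only reflects space. The rescaled means are therefore odd in $\varepsilon$ and the rescaled covariances are even, which gives every rate in the theorem. The main tools are dominated convergence and one application of the implicit function theorem.

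## 1 INTRODUCTION

Bayesian low-rank adapters for language models are often fitted with a diagonal Gaussian, although the directions that the data constrain need not be coordinate axes. Anonymous (2027, Theorem 3.2) determines the effect of this mismatch for a convex likelihood that depends on a fixed informed subspace. That theorem underlies a trace law for the inflation of informed variances, and it shows that a structured Gaussian family removes the distortion.

The original proof is the only one of the full statement that we know of. It expands the exact posterior density, with separate estimates on a growing ball and on its complement. For each variational optimum, it first proves concentration and then sharpens the estimates in stages. These different routes all end at the same remainder $O(n^{-1})$, which raises a question: *is there one reason for all of these rates?*

The reason is that $1/n$ has two square roots. Rescaling by one or by the other gives mirror images of the same law, so the rescaled covariance is even in the root. A twice differentiable even function has no linear term. It remains only to check smoothness at zero.

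This paper makes two contributions.

1. In Section 3, we obtain the full informed-subspace limit (Theorem 3.2) from this observation, treating both variational families at once. The proof needs no splitting of integrals, no concentration step, no Gaussian integration by parts, and no successive improvement of rates.
2. In the same section, we obtain the predictive-variance expansion that accompanies the trace law (Corollary 3.3) from the same symmetry, without estimating higher moments.

Complete proofs appear in Appendix A.

### 1.1 Related literature

Theorem 3.2 and Corollary 3.3 are due to Anonymous (2027). We keep that paper's elementary treatment of the uninformed variables, its convexity argument for existence and uniqueness, and its trace computation. Convexity of the variational objective in a mean and a scale factor goes back to Challis & Barber (2013); see also Domke (2020). Leading-order limits of variational posteriors were obtained by Wang & Blei (2019), and Xu & Campbell (2021) study the Gaussian objective with its scale factor normalized by $n^{-1/2}$.

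The closest quantitative analysis is that of Katsevich & Rigollet (2024). They solve the full-covariance stationarity equations using an implicit-function step and a contraction mapping, then bound the error through Hermite expansions. Their bounds track the dimension, which ours do not, but they do not cover the diagonal family.

Expanding a Laplace integral in the square root of the small parameter and discarding odd terms is classical (see Etingof, 2023, Section 2), and the original proof also uses this cancellation for the exact posterior. The principle that a unique variational minimizer inherits the symmetries of its target is developed by Margossian & Saul (2024) and Marks et al. (2026). Our target need not have any symmetry. What we add is a smooth extension of the variational problem through $\varepsilon=0$, so that this principle applies to a reflection of space and $\varepsilon$ together.

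### 1.2 Notations

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\xi$ is a standard Gaussian vector. Constants in $O(\cdot)$ may depend on the fixed model. We call a function of $(\varepsilon,y)\in\mathbb R\times\mathbb R^m$ *regular* if it is $C^2$ and its partial derivatives of orders zero to two are bounded by a polynomial in $\|y\|$, uniformly over $|\varepsilon|\le1$.

## 2 MODEL, ASSUMPTIONS, AND VARIATIONAL FAMILIES

Fix $U\in\mathbb R^{p\times m}$ with $U^\top U=I_m$, and put $t=U^\top z$. For $n>0$, the posterior on $\mathbb R^p$ is

$$\pi_n(z)\propto\exp\{-\|z\|^2/2-n\ell(U^\top z)\}.$$

**Assumption 2.1.** *The profile $\ell:\mathbb R^m\to\mathbb R$ does not depend on $n$, and:*

*(i) it is convex and $C^4$, and its derivatives of orders two to four are bounded;*

*(ii) its minimum is attained only at $t_0$, and $J=\nabla^2\ell(t_0)\succ0$;*

*(iii) there is $c>0$ with $\ell(t)-\ell(t_0)\ge c\min\{\|t-t_0\|^2,\|t-t_0\|\}$ for all $t$.*

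This is Assumption 3.1 of Anonymous (2027). Let $u_j^\top$ be the $j$th row of $U$, and set

$$h_j=u_j^\top Ju_j,\qquad A=\{j:h_j>0\}=\{j:u_j\ne0\},\qquad s=|A|,\qquad K=\sum_{j\in A}h_j^{-1}u_ju_j^\top .$$

We minimize $\mathrm{KL}(q\|\pi_n)$ over two families. The *mean-field family* contains the Gaussians with positive diagonal covariance. The *structured family* contains the laws $N(Ub,\,I-UU^\top+USU^\top)$ with $b\in\mathbb R^m$ and $S\succ0$.

## 3 SMOOTHNESS AND PARITY IN THE INFORMED SUBSPACE

We substitute $t=t_0+\varepsilon y$. For every real $\varepsilon$, define the rescaled profile

$$Q_\varepsilon(y)=\int_0^1(1-r)\,y^\top\nabla^2\ell(t_0+r\varepsilon y)\,y\;dr. \tag{1}$$

**Lemma 3.1** (Rescaled profile)**.** *Under Assumption 2.1:*

*(a) $Q_0(y)=\frac12y^\top Jy$, and $Q_\varepsilon(y)=\varepsilon^{-2}\{\ell(t_0+\varepsilon y)-\ell(t_0)\}$ for $\varepsilon\neq0$. In particular, $Q_\varepsilon$ is convex and nonnegative, and $Q_{-\varepsilon}(-y)=Q_\varepsilon(y)$.*

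*(b) Both $Q$ and $\nabla_yQ$ are regular.*

*(c) $Q_\varepsilon(y)\ge c(\|y\|-1)$ for $|\varepsilon|\le1$.*

The proof is in Appendix A.1. Informally, part (a) supplies the limit and the symmetry, while parts (b) and (c) allow differentiation in $\varepsilon$.

**Theorem 3.2** (Informed-subspace limit; Anonymous, 2027)**.** *Let Assumption 2.1 hold. The exact statements below hold for every $n>0$, and the expansions hold as $n\to\infty$.*

*(a) Under $\pi_n$, the component of $z$ in $U^\perp$ is standard Gaussian and independent of $t$. Moreover,*

$$\mathbb E_{\pi_n}t=t_0+O(n^{-1}),\qquad n\,\mathrm{Cov}_{\pi_n}(t)=J^{-1}+O(n^{-1}). \tag{2}$$

*(b) The mean-field family has exactly one minimizer $q_n$. Its mean has the form $U\beta_n$, its variances $s_{n,j}$ equal one for $j\notin A$, and*

$$\beta_n=t_0+O(n^{-1}),\qquad ns_{n,j}=h_j^{-1}+O(n^{-1})\ \ (j\in A),\qquad n\,\mathrm{Cov}_{q_n}(t)=K+O(n^{-1}). \tag{3}$$

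*(c) The structured family has exactly one minimizer. It has the same independent Gaussian factor on $U^\perp$ as $\pi_n$, and its parameters satisfy*

$$b_n=t_0+O(n^{-1}),\qquad nS_n=J^{-1}+O(n^{-1}). \tag{4}$$

Part (a) is proved in Appendix A.2, and parts (b) and (c) together in Appendix A.3. All the rates come from one consequence of Taylor's theorem. If $\varphi$ is $C^2$ near zero, then

$$\varphi\text{ odd}\ \Longrightarrow\ \varepsilon\varphi(\varepsilon)=O(\varepsilon^2),\qquad\quad \varphi\text{ even}\ \Longrightarrow\ \varphi(\varepsilon)=\varphi(0)+O(\varepsilon^2). \tag{5}$$

**Corollary 3.3** (Trace law and predictive variances; Anonymous, 2027)**.** *Under Assumption 2.1, the matrix $R=J^{1/2}KJ^{1/2}$ has trace $s$. Hence $\lambda_{\max}(R)$, the largest limiting ratio of mean-field to exact variance over informed directions, is at least $s/m$. If $v\in U^\perp$ is a unit vector supported on $A$, then*

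$$\mathrm{Var}_{\pi_n}(v^\top z)=1,\qquad \mathrm{Var}_{q_n}(v^\top z)=n^{-1}\sum_{j\in A}v_j^2/h_j+O(n^{-2}).$$

*If $f:\mathbb R^m\to\mathbb R$ is $C^3$ with bounded derivatives of orders one to three, and $g=\nabla f(t_0)$, then*

$$\mathrm{Var}\,f(t)=n^{-1}g^\top\Gamma g+O(n^{-2}), \tag{6}$$

*where $\Gamma=K$ under $q_n$, and $\Gamma=J^{-1}$ under $\pi_n$ and under the structured optimum.*

The proof is in Appendix A.4. Table 1 compares the two arguments.

| Task | Anonymous (2027), Appendices A.2–A.4 | This paper |
|---|---|---|
| Exact moments | Density expansion, remainder bounds on a ball of radius of order $\sqrt n$, separate tail bound, odd cancellation | One dominating function, then (5) |
| Existence and uniqueness | Convexity, for each family | The same argument, once |
| Locating the optima | Trial Gaussian, $(\log n)/n$ bound, convergence in probability, characteristic functions | Implicit function theorem |
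| Rates for the optima | Gaussian integration by parts, then successive estimates of the variance, the mean, and the variance again | (5) |
| Predictive variances | Third, fourth, and sixth moment estimates | (5) |

Table 1: Steps of the original proof and their counterparts here.

*Remark 3.4* (Higher orders). Suppose also that $\ell\in C^{2N+2}$, with bounded derivatives of orders $2$ to $2N+2$. Appendices A.1–A.3 then apply with $C^{2N}$ in place of $C^2$. The left sides of (2)–(4) are even $C^{2N}$ functions of $\varepsilon$ near zero, so they expand in integer powers of $1/n$ with remainder $O(n^{-N})$.

## 4 CONCLUDING REMARKS

The three expansions in the informed-subspace limit have a common source: each rescaled problem is a smooth perturbation of a Gaussian one, and reflection reverses the sign of the perturbation. This also explains the hypotheses. Formula (1) uses two derivatives of $\ell$, and (5) uses two more. The growth condition provides a dominating function, and convexity makes a critical point the global optimum.

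The scope is that of the original theorem. The dimensions, subspace, and profile are fixed, and we make no claim about nonconvex transformer posteriors.

## Reproducibility statement

The results are purely mathematical and rely on no computation. Appendix A contains the whole argument.

## AI use statement

An AI system produced the proofs and the text. They have not been checked by a proof assistant.

## References

Anonymous. Predictive uncertainty geometry in low-rank language model adaptation. Under review for *International Conference on Learning Representations*, 2027.

Edward Challis and David Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14:2239–2286, 2013.

Justin Domke. Provable smoothness guarantees for black-box variational inference. In *International Conference on Machine Learning*, 2020. arXiv:1901.08431.

Pavel Etingof. *Geometry and Quantum Field Theory*. Lecture notes for course 18.238, MIT OpenCourseWare, 2023.

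Anya Katsevich and Philippe Rigollet. On the approximation accuracy of Gaussian variational inference. *The Annals of Statistics*, 52(4):1384–1409, 2024.

Charles C. Margossian and Lawrence K. Saul. Variational inference in location-scale families: Exact recovery of the mean and correlation matrix. *arXiv preprint arXiv:2410.11067*, 2024.

Daniel Marks, Dario Paccagnan, and Mark van der Wilk. Symmetry guarantees statistic recovery in variational inference. *arXiv preprint arXiv:2604.18310*, 2026.

Yixin Wang and David M. Blei. Frequentist consistency of variational Bayes. *Journal of the American Statistical Association*, 114(527):1147–1161, 2019.

Zuheng Xu and Trevor Campbell. The computational asymptotics of Gaussian variational inference and the Laplace approximation. *arXiv preprint arXiv:2104.05886*, 2021.

## A PROOFS OF THE THEORETICAL RESULTS

No result from the works cited above is assumed. We use the textbook implicit function theorem in the following form. Let $G$ be an $\mathbb R^d$-valued $C^k$ map near $(0,\theta_0)\in\mathbb R\times\mathbb R^d$, where $k\ge1$. If $G(0,\theta_0)=0$ and $\partial_\theta G(0,\theta_0)$ is invertible, then some $C^k$ curve $\theta(\varepsilon)$, defined near zero, satisfies $\theta(0)=\theta_0$ and $G(\varepsilon,\theta(\varepsilon))=0$.

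### A.1 The rescaled profile

*Proof of Lemma 3.1.* Since $\nabla\ell(t_0)=0$, part (a) is Taylor's formula with integral remainder. By (a), the gradient $\nabla_yQ_\varepsilon(y)$ equals $\varepsilon^{-1}\nabla\ell(t_0+\varepsilon y)$ for $\varepsilon\ne0$ and $Jy$ for $\varepsilon=0$. In both cases,

$$\nabla_yQ_\varepsilon(y)=\int_0^1\nabla^2\ell(t_0+r\varepsilon y)\,y\;dr.$$

This formula and (1) give (b), because $\nabla^2\ell$ is $C^2$ and is bounded together with its first two derivatives. For $0<|\varepsilon|\le1$, the growth condition gives

$$Q_\varepsilon(y)\ge c\min\{\|y\|^2,\|y\|/|\varepsilon|\}\ge c(\|y\|-1).$$

Continuity extends the final bound to $\varepsilon=0$. □

### A.2 The exact posterior

*Proof of Theorem 3.2(a).* Write $z=Ut+w$ with $w\in U^\perp$. Then $\pi_n\propto e^{-\|w\|^2/2}\,e^{-\|t\|^2/2-n\ell(t)}$, which proves the first claim.

For $|\varepsilon|<1$, let $Y_\varepsilon$ have density proportional to

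$$\rho_\varepsilon(y)=\exp\{-\tfrac12\|t_0+\varepsilon y\|^2-Q_\varepsilon(y)\}.$$

By Lemma 3.1(a), $t_0+\varepsilon Y_\varepsilon$ has the posterior law of $t$ when $\varepsilon=n^{-1/2}$. Also $Y_0\sim N(0,J^{-1})$, and $Y_{-\varepsilon}$ has the law of $-Y_\varepsilon$.

By Lemma 3.1(b) and (c), $\rho_\varepsilon$ and its first two $\varepsilon$-derivatives are bounded by a fixed polynomial in $\|y\|$ times $e^{-c\|y\|}$. Dominated convergence shows that $\int\psi_\varepsilon\rho_\varepsilon\,dy$ is $C^2$ in $\varepsilon$ for every regular $\psi$. Since $\int\rho_\varepsilon\,dy>0$, so is $\mathbb E\psi_\varepsilon(Y_\varepsilon)$.

Thus $\mathbb EY_\varepsilon$ is odd and $C^2$, while $\mathrm{Cov}(Y_\varepsilon)$ is even and $C^2$. At $\varepsilon=n^{-1/2}$, (5) gives

$$\mathbb E_{\pi_n}t=t_0+\varepsilon\,\mathbb EY_\varepsilon=t_0+O(n^{-1}),\qquad n\,\mathrm{Cov}_{\pi_n}(t)=\mathrm{Cov}(Y_\varepsilon)=J^{-1}+O(n^{-1}).\qquad\square$$

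### A.3 The mean-field and structured optima

*Proof of Theorem 3.2(b) and (c).*

**One objective for both families.** For $q=N(\mu,\Sigma)$, up to a constant independent of $q$,

$$\mathrm{KL}(q\|\pi_n)=\tfrac12\|\mu\|^2+\tfrac12(\operatorname{tr}\Sigma-\log\det\Sigma)+n\,\mathbb E_q\ell(U^\top z). \tag{7}$$

In the mean-field family, the last term involves only $\beta=U^\top\mu$ and the variances $s_j$ with $j\in A$. With these held fixed, the other terms are uniquely minimized by $\mu=U\beta$ and $s_j=1$ for $j\notin A$, so we impose these values. In the structured family, every member is the product of $N(b,S)$ in $t$ and the standard Gaussian on $U^\perp$. There $\operatorname{tr}\Sigma=p-m+\operatorname{tr}S$ and $\det\Sigma=\det S$.

Put $\varepsilon=n^{-1/2}$. We describe the remaining parameters bijectively by a vector $a\in\mathbb R^m$ and a positive definite matrix $L$ in a linear space $\mathcal L$. The following table gives this parametrization and defines two fixed matrices, $B$ and $H\succ0$.

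| Family | $\mathcal L$ | Parameters | $B$ | $H$ |
|---|---|---|---|---|
| Mean-field | diagonal $s\times s$ matrices | $\beta=t_0+\varepsilon a$, $\ \mathrm{diag}(s_j)_{j\in A}=\varepsilon^2L^2$ | columns $u_j$, $j\in A$ | $\mathrm{diag}(h_j)_{j\in A}$ |
| Structured | symmetric $m\times m$ matrices | $b=t_0+\varepsilon a$, $\ S=\varepsilon^2L^2$ | $I_m$ | $J$ |

In both cases $t$ has the law of $t_0+\varepsilon(a+BL\xi)$. Up to a constant, (7) becomes

$$F_\varepsilon(a,L)=\tfrac12\|t_0+\varepsilon a\|^2+\tfrac12\varepsilon^2\|L\|_F^2-\log\det L+\mathbb E\,Q_\varepsilon(a+BL\xi). \tag{8}$$

Since $Q_\varepsilon$ grows at most quadratically by (1), this formula defines a finite function for every real $\varepsilon$. Its domain is the open convex subset $\{L\succ0\}$ of $\mathbb R^m\times\mathcal L$.

**Uniqueness and parity.** Let $\varepsilon\ne0$. The first two terms of (8) together are strictly convex, and the last two are convex. Hence $F_\varepsilon$ is strictly convex and continuous. If $\lambda_i$ are the eigenvalues of $L$, then $Q_\varepsilon\ge0$ gives

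$$F_\varepsilon(a,L)\ge\tfrac12\|t_0+\varepsilon a\|^2+\sum_i\big(\tfrac12\varepsilon^2\lambda_i^2-\log\lambda_i\big),$$

so the sublevel sets are compact. Therefore $F_\varepsilon$ has a unique minimizer $(a_\varepsilon,L_\varepsilon)$, which is its only critical point. This proves existence and uniqueness for every $n$.

Since $Q_{-\varepsilon}(-y)=Q_\varepsilon(y)$ and $-\xi$ has the law of $\xi$, we have $F_{-\varepsilon}(-a,L)=F_\varepsilon(a,L)$. Uniqueness gives

$$a_{-\varepsilon}=-a_\varepsilon,\qquad L_{-\varepsilon}=L_\varepsilon. \tag{9}$$

**Smoothness at zero.** In both families, $\operatorname{tr}(B^\top JBL^2)=\operatorname{tr}(HL^2)$ for $L\in\mathcal L$. Hence

$$F_0(a,L)=\tfrac12\|t_0\|^2+\tfrac12a^\top Ja+\tfrac12\operatorname{tr}(HL^2)-\log\det L.$$

Its first and second derivatives in a direction $(x,X)\in\mathbb R^m\times\mathcal L$ are

$$a^\top Jx+\operatorname{tr}\{(HL-L^{-1})X\}\qquad\text{and}\qquad x^\top Jx+\operatorname{tr}(XHX)+\|L^{-1/2}XL^{-1/2}\|_F^2.$$

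So $(a_0,L_0):=(0,H^{-1/2})$ is a critical point of $F_0$ with positive definite Hessian.

The derivative of the last term of (8) in the direction $(x,X)$ is

$$\mathbb E\big[\nabla_yQ_\varepsilon(a+BL\xi)^\top(x+BX\xi)\big].$$

Because $\nabla_yQ$ is regular and $\xi$ has all moments, dominated convergence justifies this formula and shows that it is $C^2$ in $(\varepsilon,a,L)$ for $|\varepsilon|<1$. The other terms of (8) are smooth. The implicit function theorem, applied to $G=\nabla_{(a,L)}F_\varepsilon$, now gives a $C^2$ curve of critical points through $(a_0,L_0)$. For $\varepsilon\ne0$ the only critical point is $(a_\varepsilon,L_\varepsilon)$. Hence $\varepsilon\mapsto(a_\varepsilon,L_\varepsilon)$ is $C^2$ near zero.

**Conclusion.** By (9) and (5),

$$t_0+\varepsilon a_\varepsilon=t_0+O(\varepsilon^2),\qquad L_\varepsilon^2=H^{-1}+O(\varepsilon^2).$$

At $\varepsilon=n^{-1/2}$, these are (4) and the first two claims of (3). Finally, in the mean-field case $BH^{-1}B^\top=K$, so $n\,\mathrm{Cov}_{q_n}(t)=BL_\varepsilon^2B^\top=K+O(n^{-1})$. □

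### A.4 The trace law and predictive variances

*Proof of Corollary 3.3.* We have $\operatorname{tr}R=\operatorname{tr}(JK)=\sum_{j\in A}u_j^\top Ju_j/h_j=s$. By (2) and (3), the variance ratio for $x^\top t$ tends to $x^\top Kx/(x^\top J^{-1}x)$. Its maximum over $x\neq0$ is $\lambda_{\max}(R)\ge s/m$. The claims about $v$ follow from Theorem 3.2(a), from (3), and from $\mathrm{Var}_{q_n}(v^\top z)=\sum_{j\in A}v_j^2s_{n,j}$.

To prove (6), define

$$f_\varepsilon(y)=\int_0^1\nabla f(t_0+r\varepsilon y)^\top y\;dr.$$

This function and its square are regular. Moreover,

$$f(t_0+\varepsilon y)=f(t_0)+\varepsilon f_\varepsilon(y),\qquad f_0(y)=g^\top y,\qquad f_{-\varepsilon}(-y)=-f_\varepsilon(y).$$

For the exact posterior, take $Y_\varepsilon$ from Appendix A.2. For either variational optimum, take $Y_\varepsilon=a_\varepsilon+BL_\varepsilon\xi$. In each case $\mathrm{Cov}(Y_0)=\Gamma$, and $Y_{-\varepsilon}$ has the law of $-Y_\varepsilon$. Also $\mathbb E\psi_\varepsilon(Y_\varepsilon)$ is $C^2$ near zero for regular $\psi$. For the posterior this was shown in Appendix A.2, and for the optima it follows by dominated convergence because $(a_\varepsilon,L_\varepsilon)$ is $C^2$.

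Thus $\mathrm{Var}\,f_\varepsilon(Y_\varepsilon)$ is even and $C^2$ near zero. It equals $g^\top\Gamma g$ at $\varepsilon=0$ and $n\,\mathrm{Var}\,f(t)$ at $\varepsilon=n^{-1/2}$, so (5) gives (6). □
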